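\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cov}{\mathsf{cov}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\drift}{\mathsf{drift}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pkso}{\textsf{P$k$SO}\xspace}
\newcommand{\pcks}{\textsf{PC$k$S}\xspace}

\begin{document}

\title{Priority Colorful $k$-Supplier with a Fixed Number of Colors:\\
Factor $3$ with $k$ Centers and $1+\varepsilon$ Times the Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Priority Colorful $k$-Supplier}, every client $v$ of a metric space has its own radius $r_v$ and one of $c$ colors. One must open $k$ facilities $S$ and discard at most $z_i$ clients of color $i$, so that the largest ratio $d(v,S)/r_v$ among the remaining clients is as small as possible. Chekuri and Song obtained ratio $17$ with $k+2c-1$ centers, and ratio $1+3\sqrt3\approx 6.196$ with $k$ centers when $c=1$. Any ratio below $3$ is NP-hard.

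For every fixed $c$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm that has ratio $3$, opens at most $k$ centers, and discards at most $(1+\varepsilon)z_i$ clients of each color $i$. The algorithm also handles weighted clients. In that generality the factor $3$, the factor $1+\varepsilon$ and the bound on $c$ are all needed, unless $NP\subseteq BPP$. As a consequence, any fixed number of budgets on sums of arbitrary nondecreasing connection costs that can be met by $k$ centers can be met in randomized polynomial time, by $k$ centers and up to a factor $1+\varepsilon$, once distances are divided by $3$. We do not settle whether ratio $3$ is possible for unit weights with no extra outliers.
\end{abstract}

\section{Introduction}

Given facilities $F$ and clients $C$ in a metric space, the $k$-Supplier problem asks for $k$ facilities $S$ that minimize the largest distance $d(v,S)$ of a client. Hochbaum and Shmoys~\cite{HS86} showed that the best possible approximation ratio is $3$, assuming $P\ne NP$. Two ways of making the model more flexible have received attention, partly because both express notions of fairness. In Plesn\'ik's \emph{priority} model~\cite{Ple87}, client $v$ has a radius $r_v$, and its service is measured by $d(v,S)/r_v$. In the \emph{outlier} model of Charikar et al.~\cite{CKMN01}, some clients may be left unserved. Bandyapadhyay et al.~\cite{BIPV19} refined the latter to the \emph{colorful} model, in which each of $c$ groups has its own outlier budget.

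Neither feature raises the approximation threshold by itself. Ratio $3$ is attainable with priorities~\cite{BCCN21}, and also with a fixed number of colors~\cite{JSS22,AVZ22}. Their combination is harder. For \emph{Priority $k$-Supplier with Outliers} (\pkso), which is the case of one color, Bajpai et al.~\cite{BCCN21} proved ratio $9$ and raised the possibility that $3$ is achievable. Chekuri and Song~\cite{CS24} lowered the ratio to $1+3\sqrt3$. They also introduced \emph{Priority Colorful $k$-Supplier} (\pcks) and gave ratio $17$ with $k+2c-1$ centers. They asked whether $17$ can be reduced, and whether the extra centers can be avoided for fixed $c$.

\paragraph{Results and ideas:}
We reduce the ratio to $3$ and remove the extra centers, at the price of an arbitrarily small fraction of additional outliers. This relaxation has been used before for $k$-Center with outliers; see, e.g.,~\cite{DYW19}. Clients may carry integer weights. We write $m_i$ for the weight of color $i$ that must be served, $z_i$ for the weight that may be discarded, and $\alpha^*$ for the optimum with $k$ centers and these exact requirements.

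\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a randomized algorithm that, given a weighted \pcks instance $I$ with $c$ colors, runs in time $|I|^{2^{O(c/\varepsilon)}}$ and with high probability returns $S\subseteq F$ such that $|S|\le k$ and, for every color $i$,
\begin{equation}\label{eq:goal}
w(\{v\in C_i: d(v,S)\le 3\alpha^* r_v\})\ \ge\ m_i-\varepsilon\min\{m_i,z_i\}.
\end{equation}
\end{theorem}

Thus the discarded weight is at most $(1+\varepsilon)z_i$, the served weight is at least $(1-\varepsilon)m_i$, and a color with $z_i=0$ is served completely. The bound on the discarded weight is the demanding one. Closing even one surplus center of a pseudo-approximation may expose far more than $z_i$ clients. Proposition~\ref{prop:hard} shows that none of the relaxations in Theorem~\ref{thm:main} can be removed for the weighted problem. Corollary~\ref{cor:costs} applies the theorem to arbitrary monotone connection costs. On the way we prove the following bound, in which $c$ need not be fixed.

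\begin{theorem}\label{thm:pseudo}
For $\varepsilon\in(0,1)$, a set of $k+O(c^2/\varepsilon^2)$ facilities satisfying~\eqref{eq:goal} can be found with high probability in time polynomial in $|I|$ and $1/\varepsilon$.
\end{theorem}

The algorithms of~\cite{BCCN21,CS24} serve a client through a chain of clients of smaller radii, and they pay for the length of the chain. We start instead from the iterative rounding of Byrka et al.~\cite{BGHLWW26} for $k$-median and $k$-means. It opens a random facility and closes every facility that has it within its nearest unit of LP mass. From that work we also take the idea of splitting a step of large effect into small steps, at the cost of extra centers.

Byrka et al.\ bound the number of rounds by first rounding the LP solution to multiples of a constant. We cannot afford this: if the LP covers a client to the extent $1-\sigma$, with $\sigma$ tiny, then its failure probability must stay close to $\sigma$. Such a client can lose its mass in many small pieces, over about $\log(1/\sigma)$ rounds. We design a closing rule under which it is either served quickly or loses its mass in large pieces. The total fluctuation of its failure probability is then $O(\sigma)$ (Lemma~\ref{lem:potential}), and this gives Theorem~\ref{thm:pseudo}.

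To remove the extra centers we begin, in the spirit of Li and Svensson~\cite{LS16} and Jia et al.~\cite{JSS22}, by guessing a few optimal centers. We then scan the clients by increasing radius, as in~\cite{Ple87}, and open a center at randomly marked clients, as in Meyerson's online algorithm~\cite{Mey01}. Each opening may make some LP mass redundant, and the error of the scan can be charged to that mass. If little mass becomes redundant, the scan itself is a good solution. If much does, we delete it cheaply, and this makes room for the extra centers.

Table~\ref{tbl:results} compares the guarantees. Because of the additional outliers, our results do not formally subsume the earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|l|}
\hline
\textbf{Problem}&\textbf{Ratio}&\textbf{Centers}&\textbf{Outliers}&\textbf{Source}\\\hline
\pkso&$9$&$k$&$z$&\cite{BCCN21}\\
\pkso&$1+3\sqrt3$&$k$&$z$&\cite{CS24}\\
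\pcks, two colors, one radius each&$7$&$k$&$z_i$&\cite{CS24}\\
\pcks&$17$&$k+2c-1$&$z_i$&\cite{CS24}\\\hline
\pcks&$3$&$k+O(c^2/\varepsilon^2)$&$(1+\varepsilon)z_i$&Theorem~\ref{thm:pseudo}\\
\pkso, and \pcks with fixed $c$&$3$&$k$&$(1+\varepsilon)z_i$&Theorem~\ref{thm:main}\\\hline
\end{tabular}
\caption{Earlier guarantees and ours.}
\label{tbl:results}
\end{table}

\paragraph{Organization:}
Section~\ref{sec:prelims} sets up the problem and our representation of fractional solutions. Section~\ref{sec:round} proves Theorem~\ref{thm:pseudo}, and Section~\ref{sec:pcks} proves Theorem~\ref{thm:main}. Section~\ref{sec:costs} treats general costs and lower bounds. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelims}

\begin{definition}[Weighted \pcks]
An instance has a metric $d$ on $C\cup F$ (points may coincide), an integer $k\ge1$, and a partition of $C$ into colors $C_1,\dots,C_c$. Client $v$ has a radius $r_v>0$ and an integer weight $w_v\ge0$, written in binary. Color $i$ has an integer requirement $0\le m_i\le w(C_i)$, and we put $z_i=w(C_i)-m_i$. The optimum $\alpha^*$ is the least $\alpha$ for which some $S\subseteq F$ with $|S|\le k$ has $w(\{v\in C_i:d(v,S)\le\alpha r_v\})\ge m_i$ for all $i$.
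\end{definition}

Let $n=|C|+|F|$. We try all of the at most $n^2$ candidates for $\alpha^*$, check each output, and keep the successful run with the smallest candidate. So we may multiply the radii by $\alpha^*$. Everything below also works for radii equal to zero.

A facility $f$ is \emph{in range} of $v$ if $d(v,f)\le r_v$, and it \emph{covers} $v$ if $d(v,f)\le 3r_v$. For $O\subseteq F$, the \emph{inliers} are the clients with a member of $O$ in range, and the other clients are \emph{outliers}. We call $O$ \emph{feasible} if $|O|\le k$ and its inliers meet all requirements. After scaling, a feasible set exists. The \emph{load} of $A\subseteq C$ at $f$ is the total weight of the clients of $A$ that have $f$ in range.

Divide the weights in color $i$, together with $m_i$ and $z_i$, by $\max\{1,\min\{m_i,z_i\}\}$. Call $i$ a \emph{$z$-color} if now $z_i\le1$. Otherwise $m_i\le 1$, and we call $i$ an \emph{$m$-color}. It suffices to leave weight at most $z_i+\varepsilon$ uncovered in each color. When $\min\{m_i,z_i\}=0$, this implies~\eqref{eq:goal} by integrality.

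Fix an order of the clients by nondecreasing radius. Words such as ``first'' and ``later'' refer to this order. The metric enters the rounding only through the following standard observation.

\begin{lemma}\label{lem:triangle}
Suppose that $u$ is not later than $v$ and that some facility is in range of both. Then every facility in range of $u$ covers $v$.
\end{lemma}
\begin{proof}
Its distance from $v$ is at most $r_v+2r_u\le3r_v$.
\end{proof}

We use the relaxation
\begin{align*}
\sum_{v\in C_i}w_v\cov(v)&=m_i&&1\le i\le c,\tag{\pcks LP}\\
\cov(v)&\le\sum_{f:\,d(v,f)\le r_v}x_f&&v\in C,\\
\sum_{f\in F}x_f&\le k,\qquad 0\le x_f,\cov(v)\le1 .
\end{align*}
It will be convenient to break its solution into equal pieces.

\begin{definition}[configuration]
A \emph{configuration} consists of a set $G$ of open facilities, a set $Y$ of \emph{atoms}, and a set $B_v\subseteq Y$ for each client $v$ not covered by $G$. An atom is a copy of a facility and has mass $1/n$. Each $B_v$ has at most $n$ atoms, all in range of $v$. We write
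\[
\beta_v=\frac{|B_v|}{n},\qquad \sigma_v=1-\beta_v,\qquad \size=|G|+\frac{|Y|}{n},
\]
\[
Z_i=\sum_{v\in C_i}w_v\sigma_v,\qquad W_i=\sum_{v\in C_i}w_v\beta_v,\qquad V=\sum_{v\in C}w_v\sigma_v\beta_v ,
\]
where the sums range over uncovered clients only. The configuration is \emph{bounded} if $\min\{Z_i,W_i\}\le2$ for every $i$.
\end{definition}

To \emph{open} an atom is to add its facility to $G$. To \emph{delete} it is to remove it from $Y$ and from every $B_v$. Neither operation increases any $W_i$. Note that $V\le\sum_i\min\{Z_i,W_i\}$. When all the sets $B_v$ are empty, $Z_i$ is the uncovered weight of color $i$.

\begin{lemma}\label{lem:start}
Suppose that a feasible set exists, and that every client of an $m$-color with a facility in range has weight at most $1$. Then we can compute a configuration with $G=\emptyset$, $\size\le k+1$, $Z_i\le z_i$ for all colors, and $W_i\le2$ for all $m$-colors. In particular it is bounded.
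\end{lemma}
\begin{proof}
Solve the LP and make $\lceil nx_f\rceil$ copies of each $f$. Let $B_v$ consist of any $\lceil n\,\cov(v)\rceil$ atoms in range of $v$. The bounds on $\size$ and $Z_i$ are immediate. For an $m$-color, rounding up adds at most $|C|/n\le1$ to $m_i\le1$.
\end{proof}

\section{Rounding with Few Extra Centers}\label{sec:round}

In this section we prove the following statement, from which Theorem~\ref{thm:pseudo} follows quickly.

\begin{theorem}\label{thm:round}
Let $0<\delta\le1$, $H=864c$ and $K=\lceil6144H^2/\delta^2\rceil$. Given a bounded configuration, a randomized polynomial-time algorithm finds $S\supseteq G$ with $\E|S|\le\size+K$. In every outcome, $S$ leaves weight at most $Z_i+\delta$ uncovered in each color $i$.
\end{theorem}

\subsection{Moves}

The algorithm repeatedly applies a random \emph{move}. All the objects defined in this subsection are recomputed before each step.

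Let $\eta=1/12$. A client is \emph{live} if it is uncovered and $B_v\ne\emptyset$. It is \emph{nearly full} if it is live and $\sigma_v<\eta$. We say that a live client $v$ \emph{contains} the atoms of $B_v$. Fix an order of the atoms, and introduce $n$ ordered \emph{dummies}, which cover no client. A \emph{trigger} is an atom or a dummy.

For an atom $a$, build a sequence as follows. Visit the live clients containing $a$ in order. Skip a client if it is not nearly full and some earlier client containing $a$ is nearly full. For each client that is not skipped, append those of its atoms that have not yet appeared, in the fixed order. Finally append the dummies. Let $L(a)$ be the first $n$ entries of this sequence, and for a trigger $t$ let
\[
X(t)=\{a\in Y:t\in L(a)\}.
\]

The basic step would open $t$ and delete $X(t)$. We split it when its effect exceeds a parameter $J>0$. Define
\[
g_i(t)=\sum_{v\in C_i:\ t\in B_v}w_v\sigma_v,\qquad
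h_i(t,a)=\frac1n\sum_{\substack{v\in C_i:\ a\in B_v\\ t\text{ does not cover }v}}w_v,\qquad
h_i(t)=\sum_{a\in X(t)}h_i(t,a).
\]
Dropping the index $i$ denotes the sum over colors. Put $M_t=1+\lfloor(g(t)+h(t))/J\rfloor$.

Partition $Y$ into \emph{cells}. An atom belongs to the cell of the first nearly full client that contains it; if there is none, it forms a cell by itself. Arrange $X(t)$ in a line so that the atoms of each cell are consecutive. Cut the line into intervals from left to right, ending an interval as soon as the sum of $h(t,a)$ over it reaches $J$. This yields at most $M_t$ intervals. Add empty intervals to get exactly $M_t$.

\begin{definition}[move]
There is one move for each trigger $t$ and each of its intervals $I$. It opens $t$, unless $t$ is a dummy. If $M_t>1$ and $I\ne\emptyset$, it also opens the first and the last atom of $I$. It then deletes $I$. Moves that neither delete an atom nor cover a live client are omitted.
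\end{definition}

\begin{lemma}\label{lem:moves}
The moves have the following properties.\\
(a) Every atom is deleted by exactly $n$ moves.\\
(b) If $v$ is live and $a\in B_v$, then at most $\sigma_vn$ entries of $L(a)$ fail to cover $v$.\\
(c) If a move with trigger $t$ deletes some but not all of the atoms that $X(t)$ has in a cell, then it opens an atom of that cell.
\end{lemma}
\begin{proof}
Part (a) holds because $L(a)$ consists of $n$ distinct triggers. For (b), Lemma~\ref{lem:triangle} shows that all entries appended up to and including the visit to $v$ cover $v$. There are at least $|B_v|$ of them. This is clear if $v$ is not skipped. If $v$ is skipped, they include the more than $(1-\eta)n\ge|B_v|$ atoms of a nearly full client. In (c) we have $M_t>1$, and the block formed by the cell meets the interval without being contained in it. So the block contains an endpoint of the interval.
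\end{proof}

For a function $\phi$ of the configuration, let $\drift(\phi)$ be $1/n$ times the sum, over all moves, of the change that the move causes in $\phi$. A step that chooses uniformly among $M$ moves is said to have \emph{length} $n/M$. The expected change of $\phi$ in a step is its drift times the length of the step.

\subsection{A potential function}

We will see that both the variance and the number of extra centers grow at a rate proportional to $V$. The next lemma bounds the integral of $V$ over the whole run, with no dependence on $n$ or on how small the $\sigma_v$ are.

\begin{lemma}\label{lem:potential}
There is a function $U$ of the configuration such that $0\le U\le288V$ and, for every $J>0$, $\drift(U)\le-V$.
\end{lemma}

\begin{proof}
For a live client $v$, call $a\in B_v$ \emph{exposed} if some nearly full client $u$ contains $a$ and has $|B_u\setminus B_v|\ge\eta n$. Let $e_v\le\beta_v$ be the total mass of the exposed atoms of $B_v$. Put
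\[
\phi_v=\sigma_v\beta_v,\qquad\psi_v=\sigma_ve_v,\qquad U=\eta^{-2}\sum_vw_v(\phi_v+\psi_v),
\]
with $\phi_v=\psi_v=0$ when $v$ is not live. Then $0\le U\le288V$. Fix a live $v$ and drop it from the subscripts. It suffices to show that
\begin{equation}\label{eq:client}
\drift(\phi)+\drift(\psi)\le-\eta^2\sigma\beta .
\end{equation}

Call a move \emph{harmful} if it leaves $v$ uncovered, and let $\Delta$ denote the mass that it deletes from $B_v$. Let $\gamma n$ be the number of moves that are not harmful. Let $sn$ be the number of atoms outside $B_v$ that cover $v$. Set
\[
\mu=\frac1n\sum_{\text{harmful}}\Delta,\qquad Q=\frac1n\sum_{\text{harmful}}\Delta^2 .
\]
If $n_a$ is the number of harmful moves that delete $a$, then $\sum_{a\in B_v}n_a=\mu n^2$. We have
\[
\mu\le\beta\sigma,\qquad\gamma\ge\beta+s,\qquad\gamma\ge1-\mu/\beta .
\]
The first bound follows from $n_a\le\sigma n$, which holds by Lemma~\ref{lem:moves}(b). The second holds because each atom that covers $v$ triggers a move. The third is the average over $a\in B_v$ of $\gamma n\ge n-n_a$, which holds by Lemma~\ref{lem:moves}(a).

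A harmful move changes $\phi$ to $(\sigma+\Delta)(\beta-\Delta)$, and every other move changes it to $0$. Therefore
\begin{equation}\label{eq:phi}
\drift(\phi)=-\gamma\sigma\beta+(\beta-\sigma)\mu-Q\ \le\ -\beta(\sigma-\mu)-Q\ \le\ -\sigma^2\beta\le0 .
\end{equation}

Next consider $\psi$. Sets only shrink, so no atom becomes exposed. Take an exposed atom $a$, and let $u$ be the first client that witnesses its exposure. Opening any atom of $B_u$ covers $u$ and all later clients containing $a$, after which $a$ is no longer exposed. Consider the quantity that equals $\sigma$ while $v$ is live and $a$ is an exposed atom of $B_v$, and equals $0$ afterwards. At least $\beta n$ moves with triggers in $B_v$ set it to $0$, and so do at least $\eta n$ further moves with triggers in $B_u\setminus B_v$. Only a harmful move can raise it, and by at most $\Delta$. Its drift is thus at most $-(\beta+\eta)\sigma+\mu\le-\eta\sigma$. Summing over $a$ gives
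\begin{equation}\label{eq:psi}
\drift(\psi)\le-\eta\sigma e\le0 .
\end{equation}

Inequality~\eqref{eq:client} now follows in four cases.
\begin{itemize}
\item If $e\ge\eta$, use~\eqref{eq:psi}.
\item If $\sigma\ge\eta$, use $\drift(\phi)\le-\sigma^2\beta$.
\item If $\mu\le(1-\eta)\sigma$, use $\drift(\phi)\le-\beta(\sigma-\mu)$.
\item If $s\ge\eta$, use $\drift(\phi)\le-(\beta+s)\sigma\beta+\beta\mu\le-s\sigma\beta$.
\end{itemize}
In the remaining case $e,\sigma,s<\eta$ and $\mu>(1-\eta)\sigma$. Then $v$ is nearly full and $D=\sigma n$ is a positive integer. We show that $Q\ge\sigma/4$, which implies~\eqref{eq:client} by~\eqref{eq:phi}. To do so, we find $D$ triggers that account for a large share of the harmful deletions.

\emph{Most of $B_v$ lies in one cell.} Let $u_0$ be the first nearly full client whose set meets $B_v$. It is not later than $v$, so all its atoms cover $v$. Hence $|B_{u_0}\setminus B_v|<\eta n$ and $|B_{u_0}\cap B_v|>(1-2\eta)n$. Let $A$ be the set of atoms of $B_{u_0}\cap B_v$ that are not exposed. Then $|A|>(1-3\eta)n$, and $A$ lies in the cell of $u_0$.

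\emph{The $D$ triggers.} Let $\mathcal U$ be the set of nearly full clients $u$ with $|B_u\setminus B_v|<\eta n$. Each of them has $|B_v\setminus B_u|<2\eta n$. Build a master sequence by visiting $\mathcal U$ in order and appending, in the fixed order, the atoms that do not cover $v$ and have not yet appeared. Then append the dummies. Let $t_1,\dots,t_D$ be the first $D$ entries. If $t_j$ is an atom, let $u_j$ be the client at which it was appended. Call $j$ \emph{admissible} for $a\in A$ if $t_j$ is a dummy or $a\in B_{u_j}$. Fewer than $2\eta nD$ pairs $(a,j)$ are inadmissible.

Fix $a\in A$, and call an entry of its sequence \emph{distant} if it does not cover $v$. A distant atom is appended at a client later than $v$. That client is nearly full, since it was not skipped, and so it belongs to $\mathcal U$, since $a$ is not exposed. Now let $j$ be admissible. Nearly full clients are never skipped, so $t_j$ occurs in the sequence of $a$: at the visit to $u_j$ if it is an atom, and among the dummies otherwise. Every distant entry preceding it there also precedes it in the master sequence. Thus $t_j$ is among the first $j$ distant entries of the sequence of $a$.

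Call $(a,j)$ \emph{good} if a harmful move with trigger $t_j$ deletes $a$. Let $n'_a$ be the number of distant entries of $L(a)$, so that $n_a\le n'_a\le D$. We have just shown that $t_j\in L(a)$ for every admissible $j\le n'_a$. Only $n'_a-n_a$ distant entries of $L(a)$ delete $a$ through a move that is not harmful. So the number of good pairs with first coordinate $a$ is at least $n_a$ minus the number of indices inadmissible for $a$. Moreover,
\[
\sum_{a\in A}(D-n_a)\le\sum_{a\in B_v}(D-n_a)\le nD-\mu n^2<\eta nD .
\]
The number of good pairs is therefore at least $|A|D-\eta nD-2\eta nD\ge(1-6\eta)nD=nD/2$.

\emph{The deletions are large.} Every atom in the cell of $u_0$ covers $v$. By Lemma~\ref{lem:moves}(c), a harmful move with trigger $t_j$ that deletes one atom of $A$ deletes all of $A\cap X(t_j)$. So the good pairs with a given $j$ come from a single move. Hence some set of at most $D$ harmful moves has total $\Delta$ at least $D/2$. By Cauchy--Schwarz, $Q\ge D/(4n)=\sigma/4$.
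\end{proof}

\subsection{Controlling all the colors}

For a move with trigger $t$, define
\[
\xi_i=\Big(\sum_{v\in C_i\text{ left uncovered}}w_v\cdot(\text{mass deleted from }B_v)\Big)-\frac{g_i(t)}{M_t}.
\]

\begin{lemma}\label{lem:step}
A move increases $Z_i$ by at most $\xi_i$, and $|\xi_i|\le J$. Furthermore,
\[
\sum_{\text{moves}}\xi_i\le0,\qquad\frac1n\sum_{\text{moves}}\sum_i\xi_i^2\le2JV,\qquad\drift(\size)\le\frac{12V}{J}.
\]
\end{lemma}
\begin{proof}
Opening $t$ removes at least $g_i(t)$ from $Z_i$, which gives the first claim. The second term of $\xi_i$ is at most $J$ by the choice of $M_t$. The first term is less than $J$ if $M_t=1$. If $M_t>1$, the last atom of the interval is opened and contributes nothing, and the other atoms contribute less than $J$.

We have $\sum_tg_i(t)=\sum_{v\in C_i}w_v|B_v|\sigma_v$, and Lemma~\ref{lem:moves}(b) bounds $\sum_th_i(t)$ by the same quantity. Over the moves of $t$, the first terms of $\xi_i$ add up to at most $h_i(t)$. The second terms add up to exactly $g_i(t)$, since no move of $t$ is omitted when $g_i(t)>0$. This proves $\sum\xi_i\le0$. It also gives
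\[
\sum_{\text{moves}}\sum_i|\xi_i|\le\sum_t(g(t)+h(t))\le2nV,
\]
and the bound on the squares follows.

The moves together delete mass $|Y|$, by Lemma~\ref{lem:moves}(a). Their total number of openings is at most
\[
|Y|+\sum_{t:M_t>1}3M_t\le|Y|+6\sum_t(M_t-1)\le|Y|+12nV/J.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:round} works in stages $j=1,2,\dots$, with parameters $\delta_j=\delta/2^{j+1}$ and $J_j=\delta_j^2/(16H)$. Whenever some color has strayed too far, it switches to smaller moves.

\begin{algorithm}[ht]
\caption{Round}\label{alg:round}
\begin{algorithmic}[1]
\Require A bounded configuration and $\delta$
\State $j\gets1$
\While{some client is live}
\State Apply a uniformly random move, built with $J=J_j$
\If{for some $i$ the sum of $\xi_i$ over the steps of stage $j$ exceeds $\delta_j$}
\State $j\gets j+1$
\EndIf
\EndWhile
\Ensure $G$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
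Every step deletes an atom or covers a client, so there are at most $|Y|+|C|$ steps. The empty intervals of a trigger give identical moves, and we store only their number. So the running time is polynomial.

Stage $j$ raises $Z_i$ by at most $\delta_j+J_j\le2\delta_j$, and $\sum_j2\delta_j=\delta$. This proves the bound on the uncovered weight. It also shows that $V\le3c$ throughout, and hence $U\le H$. By Lemma~\ref{lem:potential}, conditioned on any history,
\begin{equation}\label{eq:total}
\E\Big[\sum_{\text{remaining steps}}(\text{length of the step})\cdot V\Big]\le H .
\end{equation}

Condition on the history at the start of stage $j$. The partial sums of $\xi_i$ in this stage are at most the partial sums of $\xi_i-\E[\xi_i\mid\text{past}]$, which form a martingale. By Lemma~\ref{lem:step} and~\eqref{eq:total}, the variances of these $c$ martingales add up to at most $2J_jH$. By Kolmogorov's maximal inequality and a union bound, stage $j+1$ is reached with conditional probability at most $2J_jH/\delta_j^2=1/8$. Likewise, the conditional expected increase of $\size$ in stage $j$ is at most $12H/J_j$. The total expected increase is at most
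\[
\sum_{j\ge1}8^{1-j}\cdot\frac{192H^2\,4^{j+1}}{\delta^2}=\frac{6144H^2}{\delta^2}\le K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}]
If an $m$-color has a client of weight above $1$ with a facility in range, open that facility and drop the color. This uses at most $c$ centers. Apply Lemma~\ref{lem:start} and Theorem~\ref{thm:round}, with $\delta=\varepsilon$, to the other colors. By Markov's inequality, the result has at most $k+1+K$ centers with probability at least $1/(k+K+2)$. Repeat until this happens.
\end{proof}

\section{Priority Colorful $k$-Supplier with $k$ Centers}\label{sec:pcks}

We now prove Theorem~\ref{thm:main}. The plan is either to find a solution directly, or to reach a configuration of size at most $k-K$ and apply Theorem~\ref{thm:round}. Set $\delta=\varepsilon/22$, take $K$ from Theorem~\ref{thm:round}, and put
\[
\Theta=(K+1)e^{c/\delta},\qquad\tau=\frac{\delta}{c\,\Theta}.
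\]
Both $\Theta$ and $1/\tau$ are $2^{O(c/\varepsilon)}$. Colors keep their original types when the instance is modified.

\subsection{Making the loads small}

\begin{definition}[light instance]
An instance is \emph{light} if it has a feasible set $O$ such that the following holds at every facility. The outliers of $O$ in the $z$-colors have total load at most $\tau$, and each $m$-color has load at most $\tau$.
\end{definition}

\begin{lemma}\label{lem:guess}
At the cost of a factor $n^{O(c/\tau)}$ in the running time, we may assume that the instance is light.
\end{lemma}
\begin{proof}
Fix a nonempty feasible set $O$. To \emph{commit} to $o\in O$ is to put it in the output, lower $k$ by one, remove the clients it covers, and subtract their weights from the requirements. A color whose requirement has been met is dropped. A repeated commitment has no effect. Apply the following rules while possible.
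\begin{enumerate}
\item Suppose that the remaining outliers of the $z$-colors have load above $\tau$ at $f$. Commit to the member $o$ of $O$ nearest to $f$, and discard all remaining clients that have $f$ in range.
\item Suppose that an $m$-color has load above $\tau$ at some $o\in O$. Commit to $o$.
\end{enumerate}
Rule 1 discards only outliers. Indeed, if an inlier $v$ has $f$ in range, then $d(f,o)\le2r_v$, so $o$ covers $v$. The outliers of the $z$-colors weigh at most $c$, so Rule 1 is used at most $c/\tau$ times. Rule 2 is used at most $\lceil1/\tau\rceil$ times per color. Finally, delete every facility at which some $m$-color has load above $\tau$. No member of $O$ is deleted.

The uncommitted members of $O$ show that the residual instance is light. No $m_i$ or $z_i$ has increased. If a residual solution falls short of each requirement by at most $\varepsilon$, then so does its union with the committed centers in the original instance. Each use of a rule is specified by at most two facilities, so we can enumerate all possibilities.
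\end{proof}

From now on the instance is light, and inliers and outliers refer to the set $O$ in the definition. An uncovered client is \emph{full} if $\sigma_v=0$. Only full clients will be marked in the scan. The next lemma makes the other clients negligible at each facility. It adds mass $\theta$, but the resulting loads are small enough that deleting $O(\theta)$ mass later costs only $O(\delta)$.

\begin{lemma}\label{lem:fill}
We can compute $\theta\in[K+1,\Theta]$, with $\theta n$ an integer, and a configuration with the following properties. It has $G=\emptyset$, $\size\le k+1+\theta$, $Z_i\le z_i$ for all colors, and $W_i\le2$ for all $m$-colors. At every facility, the clients of $z$-colors that are not full have load at most $\lambda:=\delta/\theta$.
\end{lemma}
\begin{proof}
Start with Lemma~\ref{lem:start}, and add atoms one at a time. After $j$ additions, let $\ell_j$ be the largest load, over all facilities, of the non-full clients of $z$-colors. Stop if $j\ge j_0:=(K+1)n$ and $\ell_j\le\delta n/j$. Otherwise create an atom at a facility attaining $\ell_j$, and put it in $B_v$ for every such client $v$ that has it in range.

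The addition lowers the sum of $Z_i$ over the $z$-colors by $\ell_j/n$, and this sum starts at no more than $c$. If we reach an index $j_1\ge j_0$, then
\[
c\ge\sum_{j=j_0}^{j_1-1}\frac{\delta}{j}\ge\delta\ln\frac{j_1}{j_0}.
\]
So we stop at some $j_1\le\Theta n$. Take $\theta=j_1/n$.
\end{proof}

Note that $c\tau\le\lambda\le\delta$.

\subsection{Scanning the clients}

Let $\rho=\ln(8n)/\lambda$. In Algorithm~\ref{alg:scan}, to \emph{release} an atom is to delete it and count its mass towards a quota of $2\theta$. The algorithm halts as soon as the quota is met. A client is \emph{pending} if its turn is over and it is still uncovered. The algorithm aborts if the pending clients ever have load above $4\lambda$ at some facility.

\begin{algorithm}[ht]
\caption{Scan}\label{alg:scan}
\begin{algorithmic}[1]
\Require The configuration of Lemma~\ref{lem:fill}
\State Mark each full client $v$ of a $z$-color independently, with probability $1-e^{-\rho w_v}$
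\For{each client $v$ in order}
\If{$v$ is marked and uncovered}
\State Choose $f\in B_v$ uniformly at random
\State $P\gets\bigcup\{B_u:u\text{ is pending and }f\in B_u\}\setminus B_v$
\State Open $f$ and delete $B_v$\label{line:open}
\State Release the atoms of $P$ one at a time
\EndIf
\EndFor
\State Release the remaining atoms one at a time
\end{algorithmic}
\end{algorithm}

Every atom deleted during the turn of $v$ lies, together with $f$, in the set of a client that is not later than $v$. By Lemma~\ref{lem:triangle}, $f$ covers all later clients containing that atom. So a client that is uncovered at the start of its turn still has its whole set, and deletions harm only pending clients. In particular, $|B_v|=n$ in Line~\ref{line:open}, and that line does not increase $\size$.

Let $\mathcal E$ be the event that no outlier is marked. Then
\begin{equation}\label{eq:event}
\Pr[\mathcal E]\ge e^{-\rho c}=(8n)^{-c/\lambda}\ge(8n)^{-c\Theta/\delta}.
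\end{equation}

\begin{lemma}\label{lem:count}
Conditioned on $\mathcal E$, the scan opens at most $k$ facilities, and it aborts with probability at most $1/8$.
\end{lemma}
\begin{proof}
Consider the clients at which an opening occurs. No facility is in range of two of them, since otherwise the later one would have been covered. They are all inliers, so there are at most $|O|\le k$ of them.

Fix a facility. The $m$-colors, the non-full clients of $z$-colors and the outliers of $z$-colors each have load at most $\lambda$ there. Here fullness refers to the start of the scan. It remains to consider the full inliers of $z$-colors that have the facility in range and are uncovered at their turn. Reveal their marks as they are scanned. Under $\mathcal E$, these marks are still independent and have their original probabilities. Once one of these clients is marked, it and all the later ones are covered. So the pending ones among them weigh at most $T$, the weight of those seen so far before the first mark. The process $e^{\rho T}\mathbf 1[\text{no mark so far}]$ is a martingale of mean $1$. Hence $T$ exceeds $\lambda$ with probability at most $e^{-\rho\lambda}=1/(8n)$. A union bound over the facilities finishes the proof.
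\end{proof}

\begin{lemma}\label{lem:loss}
Conditioned on $\mathcal E$, with probability at least $3/4$ the scan does not abort and raises each $Z_i$ by at most $21\delta$.
\end{lemma}
\begin{proof}
Follow the process until it halts or aborts. Releasing an atom raises $\sum_iZ_i$ by at most $4\lambda/n$. All releases together therefore cost at most $4\lambda\cdot2\theta=8\delta$.

Consider an execution of Line~\ref{line:open}. For a pending $u$, put $q_u=|B_u\cap B_v|/n$ and $p_u=|B_u\setminus B_v|/n$. Then $\sigma_u+q_u+p_u=1$ and $\Pr[f\in B_u]=q_u$. If $f\in B_u$, the contribution of $u$ to $Z_i$ changes by $-w_u\sigma_u=w_u(q_u-1+p_u)$. Otherwise it grows by at most $w_uq_u$. So $Z_i$ grows by at most $\zeta_i+R$, where
\[
\zeta_i=\sum_{u\in C_i\text{ pending}}w_u\big(q_u-\mathbf 1[f\in B_u]\big),\qquad
R=\sum_{u\text{ pending}}w_up_u\mathbf 1[f\in B_u].
\]
We have $R\le4\lambda\min\{1,|P|/n\}$. All of $P$ is released, except possibly after the last opening. Thus, in every outcome,
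\begin{equation}\label{eq:R}
\sum_{\text{openings}}R\le4\lambda(2\theta+1)\le12\delta .
\end{equation}

The variables $\zeta_i$ have conditional mean zero. Each is a difference of two numbers in $[0,4\lambda]$, so
\begin{equation}\label{eq:var}
\sum_i\E[\zeta_i^2\mid\text{past}]\le4\lambda\sum_i\E[|\zeta_i|\mid\text{past}]\le8\lambda\sum_{u\text{ pending}}w_uq_u(1-q_u).
\end{equation}
To sum this over time, fix $u$ and index by $j$ the openings at which $u$ is pending. Write $\sigma_j,q_j,p_j$ for its values at opening $j$. Let $\sigma_0$ be its initial value of $\sigma_u$, and let $y_u$ be the total mass released from $B_u$ while $u$ is pending. Then
\[
\sigma_j\le\sigma_0+y_u+\sum_{j'<j}q_{j'},\qquad\sum_jq_j\le1-\sigma_0,\qquad\sum_{j>j'}q_j\le p_{j'} .
\]
It follows that
\[
\sum_jq_j(1-q_j)=\sum_jq_j(\sigma_j+p_j)\le\sigma_0(1-\sigma_0)+y_u+2\sum_jq_jp_j .
\]
Multiply by $w_u$ and sum over $u$. The first terms add up to the initial value of $V$, which is at most $2c$. The second terms add up to at most $8\delta$. Since $\sum_uw_uq_up_u=\E[R\mid\text{past}]$, the third terms have expected sum at most $24\delta$, by~\eqref{eq:R}. The expected total is at most $2c+32\delta\le4c$.

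By~\eqref{eq:var}, the variances of the $c$ martingales $\sum\zeta_i$ add up to at most $32c\lambda$. By Chebyshev's inequality, the probability that one of them ends above $\delta$ is at most $32c\lambda/\delta^2=32c/(\delta\theta)$. This is at most $1/8$, because $\theta>K\ge256c/\delta$. If none does, each $Z_i$ grows by at most $8\delta+12\delta+\delta$. Lemma~\ref{lem:count} bounds the probability of an abort.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:guess} and~\ref{lem:fill}, and run the scan. Suppose that $\mathcal E$ and the event of Lemma~\ref{lem:loss} both occur. Then $Z_i\le z_i+21\delta$ for every color.

If the quota is not met, no atom remains. The set $G$ then leaves weight exactly $Z_i$ uncovered in color $i$, and $|G|\le k$ by Lemma~\ref{lem:count}. We return $G$.

If the quota is met, then $\size\le k+1+\theta-2\theta\le k-K$. The configuration is bounded, since $Z_i\le1+21\delta\le2$ for $z$-colors and $W_i\le2$ for $m$-colors. Theorem~\ref{thm:round} gives a set $S$ with $\E|S|\le k$ that leaves weight at most $z_i+22\delta=z_i+\varepsilon$ uncovered in each color. By Markov's inequality, $|S|\le k$ with probability at least $1/(k+1)$.

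By~\eqref{eq:event}, a trial on the correct guess succeeds with probability $n^{-2^{O(c/\varepsilon)}}$. Success can be checked, so we repeat the trial $n^{2^{O(c/\varepsilon)}}$ times for each of the $n^{O(c/\tau)}$ guesses.
\end{proof}

\section{General Costs and Lower Bounds}\label{sec:costs}

Weighted clients with different radii can describe any monotone cost. Since Theorem~\ref{thm:main} approximates the \emph{uncovered} weight, it carries over to minimization problems.

\begin{corollary}\label{cor:costs}
Fix $c$ and $\varepsilon\in(0,1)$. For each $i\le c$ and each client $v$, let $\pi_{i,v}$ be a nonnegative nondecreasing function, whose values at the distances $d(v,f)$ are given as rationals. Suppose that some nonempty set $O$ of at most $k$ facilities satisfies $\sum_v\pi_{i,v}(d(v,O))\le b_i$ for given rational budgets $b_1,\dots,b_c$. Then in randomized polynomial time we can find $S$ with $|S|\le k$ and
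\[
\sum_v\pi_{i,v}\big(d(v,S)/3\big)\le(1+\varepsilon)b_i\qquad\text{for all }i.
\]
\end{corollary}
\begin{proof}
Let $d_1<\dots<d_q$ be the distinct distances from $v$ to the facilities. For each $i$ and each $j<q$, place at $v$ a client of color $i$, with radius $d_j$ and weight $\pi_{i,v}(d_{j+1})-\pi_{i,v}(d_j)$. Let $z_i=b_i-\sum_v\pi_{i,v}(d(v,F))$, capped at the total weight of the color, and scale to integers. Then $O$ is feasible, so our algorithm returns a set $S$, which we may take to be nonempty, with uncovered weight at most $(1+\varepsilon)z_i$ in color $i$. If $j$ is least with $d(v,S)\le3d_j$, the uncovered weight of color $i$ at $v$ is
\[
\pi_{i,v}(d_j)-\pi_{i,v}(d_1)\ge\pi_{i,v}(d(v,S)/3)-\pi_{i,v}(d_1).
\]
Sum over $v$.
\end{proof}

For example, one budget equal to zero can impose individual radii, while the other budgets bound the $k$-median costs of a fixed number of groups. We then get $k$ centers that respect every radius within a factor $3$ and every group's budget within a factor $3+\varepsilon$. These two requirements were studied separately in~\cite{VY22} and~\cite{GSV22}.

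We close with three standard reductions, which show that the relaxations in Theorem~\ref{thm:main} are needed. The first is due to~\cite{HS86}, and the third essentially to~\cite{AAKZ22}.

\begin{proposition}\label{prop:hard}
Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm that opens $k$ centers achieves~\eqref{eq:goal} after any one of the following changes.\\
(a) The factor $3$ is replaced by a smaller constant, even for $c=1$ and unit weights.\\
(b) We set $\varepsilon=0$, for $c=2$ and weights in binary, even if $3$ is replaced by any finite factor.\\
(c) The number $c$ is part of the input, even for unit weights and any finite factor.
\end{proposition}
\begin{proof}
For (a), equal radii and $z_1=0$ give $k$-Supplier. For (b) and (c), we use sites at mutual distance $1$, each holding a facility. When $\alpha^*=0$, any finite factor forces the algorithm to serve clients only at their own sites.

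For (b), it is NP-hard to decide whether $k$ of the positive integers $a_1,\dots,a_q\le A$ add up to $T$. At site $j$, put clients of the two colors with weights $a_j$ and $A-a_j$. Require weights $T$ and $kA-T$. Then $\alpha^*=0$ exactly when such a choice exists.

For (c), the sites are the vertices of a graph. Each edge is a color, with a client at each end and requirement $1$. Then $\alpha^*=0$ exactly when there is a vertex cover of size $k$. Since $\varepsilon<1$, a set satisfying~\eqref{eq:goal} is then a vertex cover.
\end{proof}

\section{Conclusions}\label{sec:concl}

With $1+\varepsilon$ times the outliers, priorities and a fixed number of colors together leave the approximation threshold of $k$-Supplier at $3$, and no extra centers are needed. The main remaining question concerns unit weights, where Proposition~\ref{prop:hard}(b) does not apply. Is there a polynomial-time algorithm with ratio $3$, $k$ centers and exactly $z_i$ outliers? Our methods do not answer this even for one color.

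The exponent $2^{O(c/\varepsilon)}$ comes from the choice of $\theta$ in Lemma~\ref{lem:fill}, and it would be good to make it polynomial in $c/\varepsilon$. Also, the scan relies on the fact that mass released in one place can pay for a center anywhere else. Matroid and knapsack constraints would therefore require a different argument.

\end{document}
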